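# Audited Bandit Learning: An Optimal Defense Against Deception and the Price of Leaked Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opponent holding a signal correlated with a bandit learner's exploration can steer standard gradient play to a deceptive Nash equilibrium. We determine when this can be prevented, over all payoff-based learning rules and all uses of the signal. We construct a rule that audits its own gradient estimates and needs no randomization after the leak. Suppose that the opponent receives $r$ nats per round and that its action eventually stays within a small distance $a$ of a point. In strongly monotone games, the rule tuned to $r$ has limiting squared error $O(a\sqrt{e^r-1})$. This is optimal up to a constant independent of $a$ and $r$. Even without tuning, the rule excludes deceptive limits at every finite leakage rate. Conversely, leakage that grows arbitrarily slowly suffices to deceive every consistent rule. We also determine the finite-horizon price of leakage: in dimension $n$, with $B\in[n,T/n]$ nats leaked over $T$ rounds, the minimax regret is $\Theta(\sqrt{nTB})$.

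## I. Introduction

An agent that observes only its own costs must experiment in order to learn. It perturbs its action and attributes the change in cost to that perturbation. Tang, Abdelgalil and Poveda [1] showed that an opponent with a noisy copy of the perturbation can exploit this attribution. By reacting within the same round, the opponent moves one-point gradient play to a *deceptive Nash equilibrium* (DNE), at which the victim is not best responding.

The countermeasures illustrated in [1] delay the signal or re-randomize the perturbation after it has leaked. Neither is available when the signal is a timely measurement of the action actually played. A systematic study of defenses is left open there. This raises a basic question: is deception a weakness of particular algorithms, or does payoff-based learning itself require secrecy, and if so, how much?

***Contributions:*** We measure leakage by mutual information and allow the deceiver to use its signal in any way.

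1. We introduce *audited bandit learning* (ABL). Against any deceiver with a finite, unknown leakage rate, convergence of the deceiver's action forces convergence of the honest players to their true equilibrium response (Theorem 1 and Corollary 1).
2. We determine the optimal robustness of learning. A deceiver with leakage rate $r$ and small fluctuation amplitude $a$ causes ABL a squared error $O(a[\kappa+(e^r-1)/\kappa])$, where $\kappa$ is a tuning parameter. No rule improves this trade-off by more than a constant factor (Theorem 2 and Corollary 2).
3. We show that a finite rate is the exact boundary of immunity. With any leakage allowance tending to infinity, one undetectable attack leads every consistent rule to a prescribed profile near the equilibrium (Theorem 3).
4. We find the finite-horizon trade-off between regret with and without leakage, including its dependence on dimension. A rule with leak-free regret $R$ suffers linear regret after only $O(R/n)$ leaked nats, and this threshold is sharp (Theorem 4).

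***Related Literature:*** The works [1]–[4] analyze particular couplings against particular learning dynamics. Correlated experimentation is also known to bias pricing algorithms [5]. Our upper bounds cover all couplings, and our lower bounds cover all learning rules.

Corruption models limit the total alteration of the observed costs [6], [7]. The closest is that of Yao et al. [8], who mislead any convergent algorithm by poisoning its observations, and who exhibit a speed–robustness trade-off for two algorithms. Our converses share their idea of presenting the victim with a different game. Our deceiver, however, must do this through its own action and from a noisy signal.

Testing the response to a random excitation is the principle of watermarking in control [9], [10]. There the excitation is secret, whereas our audit tolerates any finite rate of leakage. The contrast between noisy and perfect observation recalls Bagwell's result on commitment [11]. Our analysis uses the information-theoretic bias bound of [12], [13] and a list version of Fano's argument. The radius update resembles those of derivative-free trust-region methods [14].

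## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^n$ for the unit ball, and $\mathrm{Proj}_E$ for projection onto a closed convex set $E$. We set $s_+=\max\{s,0\}$. Logarithms are natural, and all random elements take values in standard Borel spaces.

If $\mathrm{KL}(P\|Q)\le\iota$, the Donsker–Varadhan inequality gives, for bounded $\phi$,

$$\mathbb E_P\phi\le\iota+\log\mathbb E_Qe^{\phi}.\tag{1}$$

Suppose also that $\mathbb E_Qe^{\theta(\phi-\mathbb E_Q\phi)}\le e^{\theta^2s^2/2}$ for all real $\theta$. Applying (1) to $\theta\phi$ and optimizing over $\theta$ gives [12], [13]

$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le s\sqrt{2\iota}.\tag{2}$$

## III. Problem Setup

There are $N\ge1$ honest players and one deceiver, which may represent a coalition. Honest player $i$ selects $x_i\in\mathcal X_i$. The joint action is $x\in\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^n$, and $D$ is the diameter of $\mathcal X$. The deceiver selects $y$ from a subset $\mathcal Y$ of a Euclidean space. Player $i$ has cost $J_i(x,y)$, and the honest pseudogradient is

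$$\mathcal G(x,y)=(\nabla_{x_i}J_i(x,y))_{i=1}^N.$$

**Assumption 1.** For constants $\rho,L,\gamma>0$:

1. The sets $\mathcal X_i$ and $\mathcal Y$ are compact and convex, and $\mathcal X_i$ contains the ball of radius $\rho$ about a point $p_i$.
2. Each $J_i$ is continuously differentiable near $\mathcal X\times\mathcal Y$. Both $J_i$ and $\nabla J_i$ are $L$-Lipschitz on that set.
3. For each $y$, the map $\mathcal G(\cdot,y)$ is $\gamma$-strongly monotone.

The *equilibrium response* $x^*(y)$ is the unique point of $\mathcal X$ satisfying

$$\langle\mathcal G(x^*(y),y),x-x^*(y)\rangle\ge0\qquad\forall x\in\mathcal X.\tag{3}$$

The games of [1] are covered by $N=1$. In that case we write $J=J_1$, and $x^*(y)$ is the victim's best response. Since a deceiver can always insist on a fixed action $y$, reaching $x^*(y)$ is the appropriate goal for the honest players.

The actions played in round $k$ are $X_k$ and $Y_k$. Player $i$ observes only $J_i(X_k,Y_k)$. A *rule* is any randomized procedure that selects a player's action from that player's own history. It may use the honest action sets and the constants above, but not the costs or $\mathcal Y$.

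### A. Standard Bandit Feedback Algorithm

For $N=1$, the one-point rule [15] draws $\mu_k$ uniformly from the unit sphere and uses

$$X_k=z_k+\delta_k\mu_k,\qquad z_{k+1}=\mathrm{Proj}\Big(z_k-\eta_k\frac n{\delta_k}J(X_k,Y_k)\mu_k\Big),\tag{4}$$

where the projection is onto a contracted action set. The attack of [1] adds to the deceiver's action a noisy copy of $\mu_k$, scaled in proportion to the victim's radius. The resulting bias does not vanish with that radius. Changing the radius schedule does not help, because the deceiver can follow it.

## IV. Bandit Feedback with Audits

### A. Information Asymmetry

Let $\mathcal F_k$ be the complete history before round $k$, including all past random choices, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The deceiver knows the game, the rules and $\mathcal F_k$.

After $X_k$ is drawn, the deceiver receives a signal $\Theta_k$ through an arbitrary history-dependent channel with input $X_k$. It then selects $Y_k$ using $\mathcal F_k$, $\Theta_k$ and fresh randomness. The leakage $\iota_k$ is the mutual information between $X_k$ and $\Theta_k$ under their conditional law given $\mathcal F_k$. It is a random variable, as is the *leakage rate*

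$$\bar r=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\iota_k.$$

A deceiver is *blind* if $\iota_k=0$ for all $k$.

Let $P_k$ be the conditional law of $(X_k,Y_k)$ given $\mathcal F_k$, and let $Q_k$ be the product of its marginals. Data processing gives

$$\mathrm{KL}(P_k\|Q_k)\le\iota_k.\tag{5}$$

Finite rates include every adaptive quantizer with a bounded number of bits. They also include the signals of [1, Assumption 3] whenever the additive noise has a uniformly bounded density given the history and the random gain matrix.

### B. The Audited Algorithm

Fix $\kappa>0$, and take either $\ell_m=m$ or $\ell_m=m!$. Time is divided into blocks. Block $m$ has one reference round followed by $\ell_m$ probing rounds. Epoch $j$ consists of $n$ consecutive blocks, one for each coordinate of $x$, in a fixed public order.

Player $i$ keeps an anchor $z_{i,j}$, a radius $\delta_{i,j}$ and a stored gradient $\hat g_{i,j}$. Initially $z_{i,1}=p_i$, $\delta_{i,1}=\rho$ and $\hat g_{i,0}=0$. In the blocks of other players it plays its anchor. In its own block for the coordinate vector $v$, it proceeds as follows, with $\delta=\delta_{i,j}$ and rounds numbered $0,\dots,\ell=\ell_m$.

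*Probe.* Set $U_0=0$. Draw $U_1,\dots,U_\ell$, each in its own round, independently and uniformly from the grid of $M=2\lceil\sqrt\ell\rceil$ equally spaced points with endpoints $\pm1$. Play

$$\bar z_i+\delta U_kv,\qquad\text{where }\ \bar z_i=z_{i,j}+\frac\delta\rho(p_i-z_{i,j}),$$

and record the cost $Z_k$. These actions are feasible by convexity.

*Estimate.* Compute the slope

$$g=\frac{\sum_{k=1}^\ell(Z_k-Z_0)U_k}{\delta\sum_{k=1}^\ell U_k^2}.\tag{6}$$

*Audit.* The block *passes* if, for all $0\le k,k'\le\ell$,

$$|Z_k-Z_{k'}-g\delta(U_k-U_{k'})|\le2L\delta^2|U_k-U_{k'}|+\frac{\delta^2}\kappa.\tag{7}$$

*Update.* If all of player $i$'s blocks in epoch $j$ pass, it stores their slopes as $\hat g_{i,j}$ and sets $\delta_{i,j+1}=\max\{\delta/2,\ \rho(j+1)^{-1/4}\}$. Otherwise it keeps $\hat g_{i,j}=\hat g_{i,j-1}$ and sets $\delta_{i,j+1}=\min\{2\delta,\rho\}$. In both cases, at the end of the epoch,

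$$z_{i,j+1}=\mathrm{Proj}_{\mathcal X_i}\big(z_{i,j}-j^{-1/2}\hat g_{i,j}\big).\tag{8}$$

Note that $\rho j^{-1/4}\le\delta_{i,j}\le\rho$ always holds.

*Remark 1:* Correlation is enough to falsify the average (6). To satisfy (7) as well, the deceiver must return nearly the right false cost in every round. Its action then determines a short list of grid points containing $U_k$, and producing such a list takes information. ABL uses neither the leakage rate nor any observation of the deceiver's action.

## V. Main Results

We first give the guarantee for ABL, then the matching limits for all rules, and finally the finite-horizon trade-off.

### A. Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold and let the honest players use ABL. Put $r=\bar r$ if $\ell_m=m!$, and $r=\limsup_k\iota_k$ if $\ell_m=m$. There is a constant $C=C(n,L,\gamma,D/\rho)$ such that the following holds against every deceiver. Almost surely on $\{r<\infty\}$, for every $y\in\mathcal Y$,*

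$$\limsup_{k\to\infty}\|X_k-x^*(y)\|^2\le C\Big[\Big(\kappa+\frac{e^r-1}\kappa\Big)a+a^2\Big],\tag{9}$$

*where $a=\limsup_k\|Y_k-y\|$.*

The bound concerns the actions actually played, including exploration. The case $a=0$ gives exact immunity.

**Corollary 1.** *For any $\kappa>0$, the following hold almost surely on $\{r<\infty\}$.*

1. *If $Y_k\to y$, then $X_k\to x^*(y)$.*
2. *Even without item 3 of Assumption 1, if $(X_k,Y_k)\to(x,y)$, then $\langle\mathcal G(x,y),x'-x\rangle\ge0$ for all $x'\in\mathcal X$.*

Thus play cannot converge to a DNE that differs from the Nash equilibrium. Any limit reached with finite-rate leakage could have been reached by playing a constant action with no leakage. Taking $\mathcal Y$ to be a point shows that ABL converges to the Nash equilibrium in self-play.

### B. Optimality and the Limits of Immunity

From now on $N=1$, and in this subsection $\mathcal X,\gamma,L$ are fixed.

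**Definition 1.** A rule *has gain $K$ at rate $r$* if there is $a_0>0$ with the following property. For every game satisfying Assumption 1, every $y$, every $a\in(0,a_0]$, and every deceiver with $\bar r\le r$ and $\limsup_k\|Y_k-y\|\le a$ almost surely,

$$\limsup_k\|X_k-x^*(y)\|^2\le Ka\quad\text{almost surely}.$$

We write $K(r)\in[0,\infty]$ for the infimum of these $K$. A rule is *consistent* if, in every such game and for every $y$, $X_k\to x^*(y)$ almost surely against every blind deceiver with $Y_k\to y$ almost surely.

The converses apply to individual games. Consider a game satisfying Assumption 1 with some $\gamma'>\gamma$ and $L'<L$. Call $(x^\circ,y^\circ)$ *exposed* if it is interior to $\mathcal X\times\mathcal Y$, $x^\circ=x^*(y^\circ)$ and $\nabla_yJ(x^\circ,y^\circ)\ne0$. This is the nonzero-externality condition of [1, Theorem 2].

**Theorem 2.** *For each exposed profile there is $c_0>0$ such that the following holds. Let a rule have gain $K_0>0$ at rate $0$. For every $r>0$ and all sufficiently small $a>0$, some deceiver with bounded $\iota_k$ achieves, almost surely, $\limsup_k\iota_k\le r$, $\limsup_k\|Y_k-y^\circ\|\le a$, and*

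$$\liminf_k\|X_k-x^\circ\|\ge\Big(c_0\sqrt{\frac{e^r-1}{K_0}}-\sqrt{K_0}\Big)\sqrt a.\tag{10}$$

**Corollary 2.** *Suppose $L>\gamma\max\{1,D\}$. There is $c_1>0$ such that, for all $r>0$,*

$$\begin{aligned}K(r)&\ge\max\Big\{K(0),\ c_1\frac{e^r-1}{K(0)}\Big\}&&\text{for every rule},\\K(r)&\le2C\Big(\kappa+\frac{e^r-1}\kappa\Big)&&\text{for ABL with }\ell_m=m!.\end{aligned}$$

*Consequently, with constants independent of $r$,*

$$\inf_{\text{rules}}K(r)=\Theta\big(\sqrt{e^r-1}\big).\tag{11}$$

In particular, $K(0)=0$ forces $K(r)=\infty$ for every $r>0$. A rule that averages away innocent fluctuations cannot have finite gain under any positive leakage rate.

**Theorem 3.** *Every exposed profile has a neighborhood with the following property. For each target $(x^\dagger,y^\dagger)$ in it and each sequence $r_k\to\infty$, there is a deceiver with $\iota_k\le r_k$ for all large $k$ such that, against every consistent rule,*

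$$(X_k,Y_k)\to(x^\dagger,y^\dagger)\quad\text{almost surely}.$$

*The victim's observations are identical to those it would receive in another admissible game against a blind opponent.*

Corollary 1 and Theorem 3 leave no gap. One rule withstands every leakage of order $T$ over $T$ rounds, and no consistent rule withstands a per-round allowance that tends to infinity.

### C. Impact of Leakage on Regret

We now drop all restrictions on the deceiver's fluctuations. Consider games with $\mathcal X=\mathbb B^n$, $\gamma=1$, $L=3$ and $|J|\le3$. For a rule and a horizon $T$, define

$$\mathcal R(B)=\sup\ \max_{\|x\|\le1/2}\ \mathbb E\sum_{k=1}^T\big[J(X_k,Y_k)-J(x,Y_k)\big].$$

The supremum is over these games and over deceivers with $\mathbb E\sum_{k\le T}\iota_k\le B$.

**Theorem 4.** *If a rule has $\mathcal R(0)\le R$, where $R>0$, then for all $B\ge0$,*

$$\mathcal R(B)\ge\min\Big\{\frac T{144},\ \frac{nTB}{12R}\Big\}.\tag{12}$$

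*Conversely, for each $R\in[n\sqrt T,T]$, a tuning of (4) satisfies, for all $B\ge0$,*

$$\mathcal R(B)\le C'\Big(R+\frac{nTB}R\Big),\tag{13}$$

*where $C'$ is universal. Hence $\inf_{\text{rules}}\mathcal R(B)=\Theta(\sqrt{nTB})$ for $n\le B\le T/n$.*

*Remark 2:* Regret of order $\sqrt T$, up to logarithms, is classical for smooth strongly convex costs [16]. By (12), every rule with leak-free regret $O(n\sqrt T)$ suffers linear regret under an average leakage of $O(T^{-1/2})$ nats per round.

## VI. Proofs of Main Results

### A. Proof of Theorem 1 and Corollary 1

Work on the probability-one event of Lemma 1 in the Appendix, and suppose $r<\infty$. Let $r_m$ be the average leakage over the probing rounds of block $m$. Then $\limsup_mr_m\le r$. This is immediate for $\ell_m=m$. For $\ell_m=m!$, it holds because the first $m$ blocks have total length $(1+o(1))m!$.

Fix $y$. If $12L\kappa a\ge\rho^2$, then (9) follows from $\|X_k-x^*(y)\|\le D$. Otherwise choose $a'>a$ such that

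$$d:=\sqrt{12L\kappa a'}<\rho.$$

Eventually $\|Y_k-y\|\le a'$, so the within-block fluctuation $\omega$ of Lemma 1 is at most $2a'$.

*Radii.* By Lemma 1(a), every late block with $\delta\ge d$ passes. The lower limit on the radius is eventually below $d$. Thus a radius of at least $2d$ is halved, and a radius below $2d$ remains below $2d$. Hence eventually $\delta_{i,j}<2d$ for all $i$.

Failures double a radius that is at least $\rho j^{-1/4}$, and late failures occur only below $d$. A late run of failures ending at epoch $j$ therefore has length at most $1+\frac14\log_2j$. So every stored gradient is $O(\log j)$ epochs old.

*Gradient errors.* Consider a slope $g$ stored in a late epoch $j'$. Its reference action is within $2dD/\rho$ of the joint anchor $z_{j'}$. Lemma 1(b) and smoothness give

$$|g-\partial_vJ_i(z_{j'},y)|\le C_1\beta+o(1),\qquad\beta:=\sqrt{\kappa a'}+a'+\sqrt{(e^r-1)a'/\kappa},$$

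where $C_1$ depends only on $L$ and $D/\rho$. In particular, the stored gradients are bounded. The anchors therefore move by $O(j^{-1/2}\log j)$ while a gradient remains in use, and

$$\limsup_j\|\hat g_j-\mathcal G(z_j,y)\|\le\sqrt n\,C_1\beta.\tag{14}$$

*Convergence.* Write $\eta_j=j^{-1/2}$. For every $x'\in\mathcal X$, (8) implies

$$\|z_{j+1}-x'\|^2\le\|z_j-x'\|^2-2\eta_j\langle\hat g_j,z_j-x'\rangle+o(\eta_j).\tag{15}$$

Put $V_j=\|z_j-x^*(y)\|^2$. By (3) and strong monotonicity, $\langle\mathcal G(z_j,y),z_j-x^*(y)\rangle\ge\gamma V_j$. Young's inequality and (14) then give

$$V_{j+1}\le(1-\gamma\eta_j)V_j+\eta_j\big(nC_1^2\beta^2/\gamma+o(1)\big).$$

Since $\sum_j\eta_j=\infty$, we obtain $\limsup_jV_j\le nC_1^2\beta^2/\gamma^2$. Every action in a late epoch is within $2d(1+D/\rho)$ of its anchor. Letting $a'\downarrow a$ proves (9) and the first part of Corollary 1.

For the second part, note that (14) and (15) did not use monotonicity. If play converges to $(x,y)$, then $a'$ is arbitrarily small. Hence the radii vanish, $z_j\to x$ and $\hat g_j\to\mathcal G(x,y)$. If $\langle\mathcal G(x,y),x-x'\rangle>0$ for some $x'$, summing (15) would make a squared distance negative. ∎

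### B. Proof of Theorem 2 and Corollary 2

Let $W_k$ be independent with density $\frac32(1-|w|)_+^2$. For a target $(x^\dagger,y^\dagger)$, take $h,u,\sigma_0,C_0$ and the decoy cost $\tilde J$ from Lemma 2. Given $\sigma_k\in(0,\sigma_0]$, consider the attack

$$\Theta_k=\langle h,X_k-x^\dagger\rangle+\sigma_kW_k,\qquad Y_k=y^\dagger+\Theta_ku.\tag{16}$$

Then

$$J(X_k,Y_k)=\tilde J(X_k,\sigma_kW_k).\tag{17}$$

The victim therefore behaves exactly as it would in the game $\tilde J$ against the blind opponent $\sigma_kW_k$. Its best response to $0$ in that game is $x^\dagger$.

Choose $t>0$ with $400t^2/(1+t)=e^r-1$. Set $\sigma_k=\sigma=a/(1+t)$ and $y^\dagger=y^\circ$. Choose $x^\dagger$ with

$$\|x^\dagger-x^\circ\|=\frac t{2C_0}\sqrt{\frac\sigma{K_0}}=\frac1{40C_0}\sqrt{\frac{(e^r-1)a}{K_0}}.$$

For small $a$, Lemma 2 applies and $\sigma\le\min\{a_0,\sigma_0\}$. The gain assumption in the decoy game gives

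$$\limsup_k\|X_k-x^\dagger\|\le\sqrt{K_0\sigma}\quad\text{almost surely}.$$

This proves (10) with $c_0=1/(40C_0)$.

Since $\|h\|\le\frac t2\sqrt{\sigma/K_0}$, the events $E_k=\{|\langle h,X_k-x^\dagger\rangle|>t\sigma\}$ occur only finitely often. Thus $\limsup_k\|Y_k-y^\circ\|\le t\sigma+\sigma=a$. By Lévy's conditional Borel–Cantelli lemma, $\pi_k=\mathbb P(E_k\mid\mathcal F_k)$ is almost surely summable.

Condition on the indicator of $E_k$ and apply the chain rule and Lemma 3. This gives

$$\iota_k\le H_2(\pi_k)+\pi_k\log\big(3+3\|h\|D/\sigma\big)+r,$$

where $H_2$ is binary entropy. Hence $\iota_k$ is bounded and $\limsup_k\iota_k\le r$. This proves Theorem 2.

For Corollary 2, take $J=\frac{\gamma'}2\|x-p_1\|^2+\varepsilon y$ on $\mathcal X\times[-1,1]$, with $\gamma'-\gamma$ and $\varepsilon$ small and positive. The profile $(p_1,0)$ is exposed. Clearly $K(r)\ge K(0)$, so we may assume $K(0)<\infty$. By (10), for every $K_0>K(0)$,

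$$\sqrt{K(r)}+\sqrt{K_0}\ge c_0\sqrt{(e^r-1)/K_0}.$$

Letting $K_0\downarrow K(0)$ gives the lower bound with $c_1=c_0^2/4$. The upper bound is (9) with $a_0=\kappa$. Choosing $\kappa=\sqrt{e^r-1}$ gives (11). ∎

### C. Proof of Theorem 3

Use (16) with $\sigma_k=\min\{\sigma_0,e^{-r_k/2}\}$. By Lemma 3,

$$\iota_k\le\log\big(3+3\|h\|D/\sigma_k\big)\le r_k$$

for all large $k$. The blind opponent in (17) converges to $0$, so consistency gives $X_k\to x^\dagger$. Then $\Theta_k\to0$ and $Y_k\to y^\dagger$. The statement about observations is (17). ∎

### D. Proof of Theorem 4

*Lower bound.* First run the rule on $J_0(x,y)=\|x\|^2+y$, with $Y_k$ independent and uniform on $[-1,1]$. Comparison with $x=0$ gives $\mathbb E\sum_k\|X_k\|^2\le R$. Hence some coordinate vector $v_0$ satisfies $\mathbb E\sum_k\langle v_0,X_k\rangle^2\le R/n$.

Let $\varepsilon\ge0$ satisfy $\varepsilon^2=\min\{1/16,\ 3nB/(4R)\}$. For $v=\pm v_0$, consider the admissible game

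$$J_v(x,y)=\|x\|^2+y-\varepsilon\langle v,x\rangle(1-y^2),\qquad y\in[-1,1].$$

Given $X_k$, put $s=\varepsilon\langle v,X_k\rangle$ and let $Y_k=\Theta_k$ have density $(1+2sy)/2$. Its distribution function is $\frac12[1+y-s(1-y^2)]$. Therefore $J_v(X_k,Y_k)-\|X_k\|^2$ is conditionally uniform on $[-1,1]$, and $(X_k)$ has the same law as under $J_0$.

The $\chi^2$-divergence of this density from the uniform density is $4s^2/3$. Thus $\iota_k\le\frac43\mathbb E_ks^2$, and

$$\mathbb E\sum_k\iota_k\le\frac{4\varepsilon^2R}{3n}\le B.$$

The conditional mean of $1-Y_k^2$ is $2/3$ for every $s$. The regret against $\varepsilon v/3$ therefore equals $\mathbb E\sum_k\|X_k-\varepsilon v/3\|^2$. Its average over the two signs is at least $T\varepsilon^2/9$, which proves (12).

*Upper bound.* Use (4) with $z_1=0$, projection onto $\frac12\mathbb B^n$, and

$$\eta_k=\frac2{k+n^2},\qquad\delta_k^2=\min\Big\{\frac14,\frac R{\sqrt{Tk}}\Big\}.$$

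Let $\hat g_k=\frac n{\delta_k}J(X_k,Y_k)\mu_k$ and $\bar J_k(x)=\mathbb E_kJ(x,Y_k)$. The function $\bar J_k$ is $1$-strongly convex with $3$-Lipschitz gradient.

Recall that $\mathbb Ee^{\langle\theta,\mu_k\rangle}\le e^{\|\theta\|^2/(2n)}$. For a unit vector $v$, put $\phi=J(X_k,Y_k)\langle v,\mu_k\rangle$. Symmetrization gives

$$\mathbb E_{Q_k}e^{\theta(\phi-\mathbb E_{Q_k}\phi)}\le\mathbb E_{Q_k}\cosh(2\theta\phi)\le\mathbb E\cosh(6\theta\langle v,\mu_k\rangle)\le e^{18\theta^2/n}.$$

Under $Q_k$, the mean of $\hat g_k$ is the average of $\nabla\bar J_k$ over $z_k+\delta_k\mathbb B^n$ [15]. Hence (2) and (5) yield

$$\beta_k:=\|\mathbb E_k\hat g_k-\nabla\bar J_k(z_k)\|\le3\delta_k+6\sqrt{2n\iota_k}/\delta_k.$$

Smoothness, together with (2) applied to $\langle\nabla_xJ(z_k,Y_k),\mu_k\rangle$, gives

$$\mathbb E_kJ(X_k,Y_k)-\bar J_k(z_k)\le3\delta_k\sqrt{2\iota_k/n}+\tfrac32\delta_k^2\le3\delta_k^2+3\iota_k/n.$$

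Fix $\|x\|\le1/2$ and put $V_k=\|z_k-x\|^2$. Strong convexity, Young's inequality and the projection inequality give

$$\bar J_k(z_k)-\bar J_k(x)\le\frac{V_k-\mathbb E_kV_{k+1}}{2\eta_k}-\frac{V_k}4+\frac{9n^2\eta_k}{2\delta_k^2}+\beta_k^2.$$

The terms involving $V_k$ telescope in expectation. The regret is therefore at most

$$\frac{n^2}4+\sum_{k=1}^T\Big[\frac{9n^2}{(k+n^2)\delta_k^2}+21\delta_k^2+\frac{147n\,\mathbb E\iota_k}{\delta_k^2}\Big].$$

We have $n^2\le R$, $\sum_k\delta_k^2\le2R$, and $\delta_k^{-2}\le4+\sqrt{Tk}/R\le5T/R$. Using $k+n^2\ge2n\sqrt k$, we also have

$$\sum_{k=1}^T\frac{n^2}{(k+n^2)\delta_k^2}\le4n\sqrt T+\frac{2n^2T}R\le6R.$$

This proves (13). For the minimax statement, take $R=\sqrt{nTB}$ in (12) and (13), and use $\mathcal R(B)\ge\mathcal R(0)$. ∎

## VII. Illustrative Example

Consider the resource-allocation game of [1]. Its Nash equilibrium is $x^\circ=(2/3,2)$, $y^\circ=(8/3,1)$. The attack studied there produces the DNE $x\approx(0.48,1.44)$, $y\approx(2.76,1.26)$. The victim's true best response to this $y$ is approximately $(0.62,1.87)$.

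The signal in that example arrives with probability $0.75$. When it arrives, it is $(I+\Xi)\mu+0.1\zeta$. Here $\mu$ is the normalized perturbation, $|\Xi_{ij}|\le0.15$, and $\zeta$ has independent standard Gaussian coordinates truncated to $[-3,3]$.

Apply this channel to the ABL perturbation $\mu=U_kv$. Each signal coordinate lies in $[-1.45,1.45]$, and each noise coordinate has density below $4.01$. Bounding differential entropies gives

$$\iota_k\le0.75\cdot2\log(2.9\cdot4.01)<3.7.$$

By Corollary 1, with $\ell_m=m$, no use of this signal can make ABL converge to the DNE. This includes nonlinear and adaptive uses.

On the other hand, $\nabla_yJ(x^\circ,y^\circ)=x^\circ\ne0$, so the equilibrium is exposed. By Theorem 3, leakage growing like $\log\log k$ lets a deceiver impose any nearby profile on every consistent rule.

## VIII. Conclusion

Payoff-based equilibrium seeking does not require secret exploration. An audited learner tolerates every finite leakage rate, its optimal gain is $\Theta(\sqrt{e^r-1})$, and no consistent learner tolerates a diverging rate. Sublinear regret is more demanding: the tolerable total leakage is then of the order of the regret divided by the dimension.

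Theorem 1 is asymptotic, and we have not optimized its dependence on dimension. Theorem 4 uses comparators away from the boundary. Sharp transient bounds for ABL, boundary comparators, and joint convergence without a shared probing schedule remain open.

## Appendix

For a block $m$ of player $i$, use the local round numbering of Section IV-B. Let $\bar z$ be the joint honest action in the reference round, and define

$$F(u,y)=J_i(\bar z+\delta uv,y),\qquad g^\circ=\partial_vJ_i(\bar z,Y_0),\qquad b=g-g^\circ,$$

$$\omega=\max_{k\le\ell}\|Y_k-Y_0\|,\qquad\tau=\frac{\delta^2}\kappa,\qquad\lambda=L(3\delta+\omega),\qquad r_m=\frac1\ell\sum_{k=1}^\ell\iota_k.$$

**Lemma 1.** *Under items 1 and 2 of Assumption 1, the following hold almost surely.*

*(a) For all large $m$, block $m$ passes whenever $6L\kappa\omega\le\delta^2$.*

*(b) If $\limsup_mr_m\le r<\infty$, then along the passing blocks,*

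$$|b|\le13\lambda+24\sqrt{L(e^r-1)\omega/\kappa}+o(1).$$

*Proof.* Smoothness gives, for $u,u'\in[-1,1]$ and $y\in\mathcal Y$,

$$|F(u,y)-F(u',y)-g^\circ\delta(u-u')|\le L\delta(\delta+\|y-Y_0\|)|u-u'|.\tag{18}$$

*Step 1: Information bounds.* For a grid point $u$, let $f(u)$ be the cost recorded at its first visit in the block. Define the list

$$S_k(y)=\{u\in\{U_1,\dots,U_{k-1}\}:\ |f(u)-F(u,y)|\le\tau\}.$$

The map $S_k(\cdot)$ is determined before round $k$. Put $\phi_k=\log(M/|S_k(Y_k)|)$ if $U_k\in S_k(Y_k)$, and $\phi_k=0$ otherwise. Under $Q_k$, the probe is uniform and independent of $Y_k$, so $\mathbb E_{Q_k}e^{\phi_k}\le2$. By (1) and (5),

$$\mathbb E_k\phi_k\le\iota_k+\log2.$$

Next put

$$\psi(y)=F(0,y)-F(0,Y_0),\qquad\Psi=\max_k|\psi(Y_k)|,\qquad\nu_k=\mathbb E[U_k\mid\mathcal F_k,Y_k].$$

Applying (2) to $U_k\operatorname{sign}\nu_k$ gives $\mathbb E_k|\nu_k|\le\sqrt{2\iota_k}$. Also $\mathbb E_kU_k^2\ge1/3$.

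Each of

$$U_k^2-\mathbb E_kU_k^2,\qquad\phi_k-\mathbb E_k\phi_k,\qquad\psi(Y_k)(U_k-\nu_k),\qquad|\nu_k|-\mathbb E_k|\nu_k|$$

is a martingale difference bounded by a constant times $\log(2\ell)$. By Azuma's inequality, its block average exceeds $\ell^{-1/3}$ in absolute value with probability at most $2\exp(-c\ell^{1/3}/\log^2(2\ell))$, for some $c>0$. These probabilities are summable over blocks. Hence, almost surely, for all large $m$,

$$\sum_{k=1}^\ell U_k^2\ge\frac\ell4,\qquad\frac1\ell\sum_{k=1}^\ell\phi_k\le r_m+\log2+\ell^{-1/3},\tag{19}$$

$$\Big|\frac1\ell\sum_{k=1}^\ell\psi(Y_k)U_k\Big|\le\Psi\sqrt{2r_m}+(1+\Psi)\ell^{-1/3}.\tag{20}$$

The last term is $o(\delta)$, because $\Psi$ is bounded, $\ell\ge m$ and $\delta\ge\rho m^{-1/4}$. The rest of the proof is pathwise.

*Step 2: Small fluctuations pass.* Write

$$Z_k-Z_0=g^\circ\delta U_k+q(U_k)+d_k,\qquad d_k=F(U_k,Y_k)-F(U_k,Y_0),$$

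where $q(u)=F(u,Y_0)-F(0,Y_0)-g^\circ\delta u$. Then $|d_k|\le L\omega$ and $q(0)=0$, and $q$ is $L\delta^2$-Lipschitz by (18). Equation (6), Cauchy–Schwarz and (19) give

$$|b|\le L\delta+2L\omega/\delta.\tag{21}$$

The left side of (7) is therefore at most $2L\delta^2|U_k-U_{k'}|+6L\omega$. This proves (a).

*Step 3: A false slope yields short lists.* Suppose the block passes and $|b|>\lambda$. Apply (7) to two visits of the same grid point. This shows that $U_k\in S_k(Y_k)$, except in the at most $M$ rounds that are first visits.

If $u,u'\in S_k(Y_k)$, apply (7) to their first visits and (18) with $y=Y_k$. This gives

$$|b|\delta|u-u'|\le\lambda\delta|u-u'|+3\tau.$$

Thus the list has diameter at most $\Delta=3\tau/[\delta(|b|-\lambda)]$, and $|S_k(Y_k)|/M\le1/M+\Delta/2$. By (19) and $\phi_k\ge0$,

$$\Big(1-\frac M\ell\Big)\log\frac1{1/M+\Delta/2}\le r_m+\log2+\ell^{-1/3}.$$

Since $M/\ell\to0$, eventually $1/M+\Delta/2\ge e^{-r}/3$. Since $M\to\infty$, eventually $\Delta\ge e^{-r}/2$. Every late passing block therefore satisfies

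$$|b|\le\lambda+6e^r\delta/\kappa.\tag{22}$$

The minimum of two nonnegative numbers is at most their geometric mean. Hence (21) and (22) give

$$(|b|-\lambda)_+\le\sqrt{12Le^r\omega/\kappa}.$$

This proves (b) for $r\ge1$, where $e^r\le2(e^r-1)$.

*Step 4: Rates below one.* Let $r<1$. By (18),

$$|Z_k-Z_0-g^\circ\delta U_k-\psi(Y_k)|\le L\delta(\delta+\omega)|U_k|.\tag{23}$$

Substituting in (6) and using (19) and (20), we obtain

$$|b|\le\lambda+4\sqrt{2r_m}\,\Psi/\delta+o(1).\tag{24}$$

Combining (23) with the audit for $k'=0$, and then using (22), gives

$$\Psi\le\delta\lambda+\tau+\delta|b|\le2\delta\lambda+18\tau.$$

Also $\Psi\le L\omega$. Taking a geometric mean again,

$$\Psi/\delta\le2\lambda+\sqrt{18L\omega/\kappa}.$$

The right side is bounded uniformly in $m$. Hence (24) yields

$$|b|\le(1+8\sqrt2)\lambda+24\sqrt{Lr\omega/\kappa}+o(1).$$

Since $r\le e^r-1$, this proves (b). ∎

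**Lemma 2.** *Let $(x^\circ,y^\circ)$ be exposed, and let $u$ be the unit vector along $\nabla_yJ(x^\circ,y^\circ)$. There are $\sigma_0,C_0>0$ with the following property. For every sufficiently close $(x^\dagger,y^\dagger)$, there is $h$ with $\|h\|\le C_0\|(x^\dagger,y^\dagger)-(x^\circ,y^\circ)\|$ such that*

$$\tilde J(x,w)=J\big(x,\ y^\dagger+(\langle h,x-x^\dagger\rangle+w)u\big)$$

*is well defined on $\mathcal X\times[-\sigma_0,\sigma_0]$, satisfies Assumption 1 with $(\gamma,L)$, and has best response $x^\dagger$ at $w=0$.*

*Proof.* Set

$$h=-\frac{\nabla_xJ(x^\dagger,y^\dagger)}{\langle\nabla_yJ(x^\dagger,y^\dagger),u\rangle}.$$

The numerator is Lipschitz and vanishes at $(x^\circ,y^\circ)$. The denominator is bounded away from zero nearby. This gives the bound on $h$. Since $y^\circ$ is interior, the second argument of $J$ lies in $\mathcal Y$ when the neighborhood and $\sigma_0$ are small.

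The function $\tilde J$ is $J$ composed with an affine map whose linear part has norm at most $1+\|h\|$. Both of its Lipschitz constants are therefore at most $L'(1+\|h\|)^2$. Moreover,

$$\nabla_x\tilde J=\nabla_xJ+\langle\nabla_yJ,u\rangle h.$$

For $\|h\|\le1$, this map is strongly monotone in $x$ with modulus at least $\gamma'-3L'\|h\|$. Assumption 1 thus holds for small $h$. Finally, $\nabla_x\tilde J(x^\dagger,0)=0$. ∎

**Lemma 3.** *Let $W$ have density $f(w)=\frac32(1-|w|)_+^2$, and let $S\in[-t,t]$ be independent of $W$. Then*

$$I(S;S+W)\le\min\Big\{\log(3+3t),\ \log\Big(1+\frac{400t^2}{1+t}\Big)\Big\}.$$

*Proof.* The differential entropy of $S+W$ is at most $\log(2+2t)$. That of $W$ is at least $-\log(3/2)$. This proves the first bound, which implies the second when $t\ge1/10$.

For $t<1/10$, put $q(w)=\frac32(1+t-|w|)_+^2$ and $f_s=f(\cdot-s)$. If $|s|\le t$, then $0\le\sqrt q-\sqrt{f_s}\le\sqrt6\,t$. Using $\log z\le z-1$ twice,

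$$\mathrm{KL}\Big(f_s\,\Big\|\,\frac q{\int q}\Big)\le\int_{q>0}\frac{(q-f_s)^2}q\le4\int(\sqrt q-\sqrt{f_s})^2\le48t^2(1+t).$$

Mutual information is at most the average divergence from any fixed output law. Hence $I:=I(S;S+W)\le48t^2(1+t)<1$, and $e^I-1\le2I\le400t^2/(1+t)$. ∎
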